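\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Mirr}{\mathrm{Mirr}}

\begin{document}
\title{Mirror Descent and the Cost of Limiting the Number of Subgradients per Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limiting the Number of Subgradients per Functional}
\institute{}
\maketitle

\begin{abstract}
We study the minimization of the mean of $N$ convex Lipschitz functionals when each of them may be queried at most $K$ times, in an arbitrary adaptive order. We prove that the best dimension-free accuracy of randomized methods is $N^{-\alpha_K+o(1)}$, where $\alpha_K=(2^K-1)/(2^{K+1}-1)$. For accuracy $O(N^{-1/2})$, the necessary and sufficient limit is $K=(1+o(1))\log_2\ln N$. More generally, we find how many repeated queries a given accuracy $\varepsilon$ requires: up to a factor $N^{o(1)}$, the number of queries addressed to functionals that have already answered $K$ times is $N(N\varepsilon^2)^{-(2^{K+1}-1)}$. One version of Mirror Descent attains these bounds for all $K$ at once. It works with any prox-structure and with a functional constraint.
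\end{abstract}

\section{Introduction}

In many problems of optimization and machine learning the objective is an average over data sources, and each source can be accessed only a few times. We consider the problem
\begin{equation}\label{problem}
f(x)=\frac1N\sum_{i=1}^N f_i(x)\to\min_{x\in Q},\qquad g(x)\le0,
\end{equation}
where the functionals $f_i$ and $g$ are convex, $M$-Lipschitz and possibly non-smooth.

Titov, Stonyakin, Gasnikov and Alkousa \cite{TSGA} studied \eqref{problem} under the rule that each $f_i$ supplies a single subgradient. They obtained accuracy $O(N^{-1/2})$ in the online sense, in which every $f_i$ is evaluated at its own point. We ask what such a rule costs if one point $\hat x$ must be good for the whole mean, and how the cost falls when $K$ subgradients per functional are allowed.

The difficulty can be seen in the following situation. We draft a plan for $N$ experts, each of whom agrees to comment at most $K$ times. Experts who have not yet been consulted are easy to deal with, since a random one represents them all. Those already consulted have influenced the draft, so the others no longer represent them, and some must be asked again. This creates a smaller group which has influenced the draft twice, and so on. We determine how fast these groups can shrink.

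Methods that use all functionals equally often have been studied extensively. After $K$ passes, the incremental subgradient method has accuracy $O(K^{-1/2})$ \cite{NB}. Random reshuffling gives $O(N^{-1/4}K^{-1/2})$, by a result of Koren, Livni, Mansour and Sherman \cite{KLMS}; see \cite{LZ} for the last iterate and \cite{RR} for a recent account. For generalized linear losses one pass gives $O(N^{-1/2})$ \cite{Shamir}. Sampling with replacement gives $O(N^{-1/2})$ after $N$ steps, but it uses some functional about $\ln N/\ln\ln N$ times.

The lower bounds of \cite{KLMS} concern stochastic gradient descent with a constant step. The lower bounds for general randomized methods \cite{NY,WS} count only the total number of queries, and so they do not exclude accuracy $O(N^{-1/2})$ even for $K=1$. In our setting the queries need not be arranged in passes. A method may return to a functional at any moment and use the answer to choose its first queries to other functionals. Controlling this interaction is the main part of the proof.

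Section 2 fixes the notation. Section 3 presents the method. In Section 4 we construct a problem that is hard for methods moving in the span of the subgradients, and in Section 5 we extend the bound to all randomized methods. Section 6 compares the estimates.

Our contributions are the following:
\begin{itemize}
\item with $K$ queries per functional, the optimal accuracy is $N^{-\alpha_K+o(1)}$, where
$$\alpha_K=\frac{2^K-1}{2^{K+1}-1}=\frac13,\ \frac37,\ \frac7{15},\ \dots;$$
\item accuracy $O(N^{-1/2})$ needs $(1+o(1))\log_2\ln N$ queries to some functional, whatever the order of the queries, and this number suffices;
\item one method uses a nearly minimal number of second, third and all further queries simultaneously, and it handles the constraint with $O(N)$ non-productive steps.
\end{itemize}

\section{Problem Statement and Mirror Descent Basics}

Let $Q$ be a compact convex set in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $x_*$ be a solution of \eqref{problem}.

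A \emph{query} is a pair $(i,x)$ with $x\in Q$. The oracle answers it with $f_i(x)$ and a subgradient $\nabla f_i(x)$, which depends only on $i$ and $x$. We assume $\|\nabla f_i(x)\|_*\le M$ and $\|\nabla g(x)\|_*\le M$. A query has \emph{rank} $k$ if it is the $k$-th query to its functional. A \emph{method} makes queries adaptively and returns a point $\hat x\in Q$. It may use randomness and unlimited memory and computation. Evaluations of $g$ and $\nabla g$ are counted separately.

Let $d$ be continuously differentiable and $1$-strongly convex on $Q$, and put
$$V(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,$$
$$\Mirr_x(\xi)=\arg\min_{u\in Q}\{\langle\xi,u\rangle+V(x,u)\}.$$
We are given a point $x^0$ with $V(x^0,x)\le\Theta_0^2$ for all $x\in Q$. Hence the diameter of $Q$ is at most $\sqrt8\,\Theta_0$. For a Euclidean ball of radius $R$ one can take $\Theta_0^2=R^2/2$. For the unit simplex in $\mathbb R^n$ with the $\ell_1$-norm and the entropy one can take $\Theta_0^2=\ln n$.

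The lower bounds are proved in the \emph{Euclidean setting}, where $Q$ is a Euclidean ball of radius $R$ and there is no constraint $g$. In this setting a method \emph{has accuracy} $\varepsilon$ if, on every problem, $f(\hat x)-f(x_*)\le\varepsilon MR$ with probability at least $3/4$. Let $\mathcal E(N,K)$ be the infimum of the accuracies that can be attained in every dimension without queries of rank greater than $K$.

We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants. We need the standard one-step inequality (see \cite{BT,BN}).

\begin{lemma}\label{lem:md}
Let $h>0$ and $z=\Mirr_x(h\xi)$. Then for all $u\in Q$
$$h\langle\xi,x-u\rangle\le\frac{h^2}2\|\xi\|_*^2+V(x,u)-V(z,u).$$
\end{lemma}

\section{Mirror Descent with Rare Repeated Queries}

We group the functionals by the number of queries they have answered. A group that makes up a fraction $b$ of the functionals contributes a $bM$-Lipschitz summand to $f$. It is enough to sample this group with probability about $b^2$ and to reweight the answer. A related saving underlies gradient sliding \cite{Lan}. The constraint is treated by switching between productive and non-productive steps \cite{Polyak,NY,BDGST,TSGA}.

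Fix an integer $m$ with $1\le m\le N$, and for $k\ge0$ put
$$\vartheta=\frac mN,\qquad b_k=2^{-k}\vartheta^{2^k-1},\qquad \beta_k=2^{k-1}b_k^2,\qquad \varepsilon_m=\frac{M\Theta_0}{\sqrt m}.$$
Then $\sum_k\beta_k\le1$ and $m\beta_k=Nb_{k+1}$. Let $K_m$ be the least $k\ge1$ with $b_k\le m^{-1/2}$. At every moment, $S_k$ denotes the set of indices queried exactly $k$ times so far.

\begin{algorithm}
\caption{Mirror Descent with Rare Repeated Queries}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $m,N,M,\Theta_0,Q,d(\cdot),x^0$
\STATE $x:=x^0$; $\tau:=0$; $N_J:=0$; $h:=\varepsilon_m/(2M^2)$;
\REPEAT
\IF{$g(x)\le\varepsilon_m$}
\STATE $\tau:=\tau+1$; $x_\tau:=x$; $\xi_\tau:=0$;
\STATE draw a label $k\in\{0,\dots,K_m-1\}$ with probability $\beta_k$, and no label with the remaining probability;
\IF{a label $k$ is drawn and $S_k\ne\emptyset$}
\STATE draw $i$ uniformly from $S_k$; $\xi_\tau:=\dfrac{|S_k|}{N\beta_k}\nabla f_i(x)$; move $i$ to $S_{k+1}$;
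\ENDIF
\STATE $x:=\Mirr_x(h\xi_\tau)$;
\ELSE
\STATE $x:=\Mirr_x(2h\nabla g(x))$; $N_J:=N_J+1$;
\ENDIF
\UNTIL{$\tau=m$ or $N_J=54m$}
\STATE return $\hat x:=\frac1\tau\sum_{t=1}^\tau x_t$.
\end{algorithmic}
\end{algorithm}

We may assume that all $m$ labels are drawn in advance. For $1\le k\le K_m$ let $Y_k$ be the number of labels equal to $k-1$. It is binomial with mean $Nb_k$. It bounds both $|S_k|$ and the number of queries of rank $k$.

If $1\le k<K_m$, then $Nb_k\ge1$, so $\E Y_k^2\le2N^2b_k^2$. The same inequality holds for $Y_0=N$. Put $\xi_t=0$ for $\tau<t\le m$. Conditioning on the past, we get
\begin{equation}\label{second}
\E\|\xi_t\|_*^2\le M^2\sum_{k<K_m}\frac{\E Y_k^2}{N^2\beta_k}\le M^2\sum_{k\ge0}2^{2-k}=8M^2.
\end{equation}
On a productive step, the conditional mean of $\xi_t$ given the past is $\bar\xi_t=\frac1N\sum_{i\notin S_{K_m}}\nabla f_i(x_t)$. Therefore
\begin{equation}\label{bias}
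f(x_t)-f(x_*)\le\langle\bar\xi_t,x_t-x_*\rangle+3M\Theta_0\,Y_{K_m}/N.
\end{equation}

On a non-productive step $\langle\nabla g(x),x-x_*\rangle>\varepsilon_m$. By Lemma \ref{lem:md}, such a step decreases $V(x,x_*)$ by more than $h\varepsilon_m=\Theta_0^2/(2m)$. In particular, fewer than $2m$ steps precede the first productive one, so $\tau\ge1$ at the end. Summing Lemma \ref{lem:md} over all steps, and using \eqref{bias} and convexity, we obtain
\begin{equation}\label{total}
\tau\,\big(f(\hat x)-f(x_*)\big)\le\varepsilon_m(2m-N_J)+Z,
\end{equation}
where
$$Z=\frac h2\sum_{t\le\tau}\|\xi_t\|_*^2+\Big|\sum_{t\le\tau}\langle\bar\xi_t-\xi_t,x_t-x_*\rangle\Big|+\frac{3mM\Theta_0Y_{K_m}}N .$$
By \eqref{second}, the first term has mean at most $2m\varepsilon_m$. The second is the modulus of a stopped martingale, and its mean is at most $(m\cdot8M^2\cdot8\Theta_0^2)^{1/2}=8m\varepsilon_m$. The third has mean at most $3m\varepsilon_m$, by the choice of $K_m$.

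By Markov's inequality, $Z\le52m\varepsilon_m$ with probability at least $3/4$. On this event the right side of \eqref{total} is at most $\varepsilon_m(54m-N_J)$. At the end either $\tau=m$ or $N_J=54m$, so we have proved the following theorem.

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} makes at most $m$ productive and $54m$ non-productive steps, and its output satisfies $g(\hat x)\le M\Theta_0/\sqrt m$. With probability at least $3/4$,
$$f(\hat x)-f(x_*)\le\frac{54M\Theta_0}{\sqrt m}.$$
No query has rank greater than $K_m$. For every $k\ge1$, the expected number of queries of rank $k$ is at most $2^{-k}N(m/N)^{2^k-1}$.
\end{theorem}

Given $K\ge1$, take $m=\lfloor N^{2\alpha_K}\rfloor\ge N^{2\alpha_K}/2$. Then $\vartheta\le N^{-1/(2^{K+1}-1)}$, so $b_K\le N^{-\alpha_K}\le m^{-1/2}$ and $K_m\le K$.

\begin{corollary}\label{cor:upper}
With at most $K$ queries per functional, Algorithm \ref{alg} solves \eqref{problem} within $54\sqrt2\,M\Theta_0N^{-\alpha_K}$ in both the objective and the constraint, with probability at least $3/4$. On the simplex this is $O(M\sqrt{\ln n}\,N^{-\alpha_K})$. In the Euclidean setting, $\mathcal E(N,K)\le54N^{-\alpha_K}$.
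\end{corollary}

\begin{remark}
The sequence $\vartheta^{2^k-1}$ is the tail of the queue length when each customer joins the shorter of two random queues \cite{VDK,Mitz}; see also \cite{ABKU}. In load balancing, more choices give a faster decay. The next two sections show that for non-smooth optimization the exponent $2^k-1$ cannot be improved.
\end{remark}

\section{Lower Bound for Methods Moving in the Span of Subgradients}

From now on all norms are Euclidean. Fix integers $K\ge1$ and $L\ge K+2$, and a number $\eta\in(0,1)$. Put $T=(K+1)N$ and $p_0=N$. Fix also powers of two $N\ge p_1\ge\dots\ge p_{K+1}\ge1$ such that
\begin{equation}\label{cond}
\eta\sqrt{p_{j+1}}\le L^{-4L(j+1)}\,(p_j/N)^{L/(L-1)},\qquad j=0,\dots,K.
\end{equation}
We write $p=p_1$.

The idea is as follows. To decrease the objective, a method must move mass between the leaves of a forest. Moves leave stamps, which name functionals used in the preceding step. Mass lying on a stamp increases the values of the named functionals, and they can carry it away. These are repeated queries, and they leave stamps of the next level.

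The idea of recording the history in the iterate, so that functionals already used become large, comes from \cite{KLMS}; see also \cite{AKL}. Here the record must survive arbitrary linear combinations of the subgradients.

\subsection{The Construction}

\paragraph{The forest.}
A \emph{stamp} is a triple $s=(i,A,\nu)$. It consists of a \emph{signer} $i\in[N]$, a set $A\subseteq[N]$ of \emph{named} indices, and a \emph{serial number} $\nu\in[T+1]$. The \emph{level} of an integer $t\ge0$ is $\lambda(t)=\lceil t/L\rceil$. Consider strings
$$v=(c_0;\ s_1,c_1;\ \dots;\ s_k,c_k),\qquad 0\le k\le(K+1)L,$$
where the $s_t$ are stamps and the \emph{marks} $c_t$ lie in $\{0,\dots,L\}$. We require $c_t=0$ when $\lambda(t)=K+1$. The string $v$ has depth $|v|=k$, level $\lambda(k)$, \emph{word} $(s_1,\dots,s_k)$, and \emph{quota}
$$G(v)=\max\big(\{0\}\cup\{L\lambda(t)+c_t:\ 0\le t\le k,\ c_t\ge1\}\big).$$

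A string is a \emph{node} if $|u|<G(u)$ for each of its proper prefixes $u$. The nodes form a forest under the prefix order $\preceq$, with roots $(0),\dots,(L)$. Every node satisfies $|v|\le G(v)$, with equality exactly for the leaves. In particular, the root $(0)$ is a leaf.

A \emph{flow} is a real vector indexed by the nodes whose value at each non-leaf equals the sum of its values at the children. For a leaf $w$, the indicator $\phi_w$ of the set $\{u:u\preceq w\}$ is a flow, and $\|\phi_w\|^2\le(K+1)L+1\le L^2$.

\paragraph{Moves.}
A node $v$ of level $j$ with last mark $c$ is \emph{movable} if $j\le K$, $c<L$ and $G(v)\ge jL$. Its \emph{type} is $t=jL+c+1$. Thus $\lambda(t)=j+1$ and $G(v)\ge t-1$. Let $v^+$ be the node obtained from $v$ by increasing the last mark by one. We say that $v$ is \emph{open to} $i$ if it is a root or if its last stamp names $i$.

Let $w=v\rho$ be a leaf below a movable node $v$, where $\rho$ may be empty. Then $|w|\ge t-1$, and $v^+\rho$ is a node with quota $\max\{|w|,t\}$. A \emph{move} at $v$ with \emph{source} $w$ has a \emph{target} leaf $w'$, defined as follows.
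\begin{itemize}
\item If $|w|\ge t$, then $w'=v^+\rho$.
\item If $|w|=t-1$, then $w'=(v^+\rho;\,s,0)$ for a stamp $s$ that is specified as part of the move. Such a move is called \emph{extending}.
\end{itemize}

\paragraph{Sites and strips.}
The elements $\omega$ of the grid $[p]^2$ are called \emph{sites}. For $1\le t\le(K+1)L$, the \emph{strips of type} $t$ are obtained by cutting the grid into $p_{\lambda(t)}$ equal bands. The bands are horizontal for odd $t$ and vertical for even $t$.

Our space has one coordinate $x^\omega_u$ for each site $\omega$ and each node $u$. The starting point $x^0$ equals $1/p$ at the root $(0)$ of each site and vanishes elsewhere. Thus $\|x^0\|=1$.

\paragraph{The functionals.}
Put
$$\gamma=\frac\eta p,\qquad\gamma_1=\frac{\gamma}{(2T+1)^{(K+1)L}},\qquad\gamma_2=\frac{\gamma_1}{4p^2},\qquad\delta=\frac{\gamma_2}{8Lp}.$$
A \emph{piece} of type $t$ for the index $i$ is specified by the following data:
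\begin{itemize}
\item a non-empty set $W$ of sites lying in one strip of type $t$;
\item weights $a_\omega$, $\omega\in W$, which are positive integer multiples of $1/(2p)$ with $\sum a_\omega^2\le1$;
\item for each $\omega\in W$, a move $w_\omega\to w'_\omega$ at a movable node $v_\omega$ of type $t$ that is open to $i$.
\end{itemize}
Note that $\sum a_\omega\le p$.

The \emph{list} $A$ of the piece is empty if $\lambda(t-1)<\lambda(t)$. Otherwise it consists of the signers of the last stamps of the sources of its extending moves. An extending move is \emph{irregular} if its new stamp is not of the form $(i,A,\nu)$. Let $\chi_\omega=1$ for irregular moves and $\chi_\omega=0$ for all other moves. The piece defines the affine function
$$\ell(x)=\frac1{2L}\sum_{\omega\in W}a_\omega\big(\langle\phi_{w_\omega}-\phi_{w'_\omega},x^\omega\rangle-\gamma-\gamma_2\chi_\omega\big),$$
whose slope has norm at most $1$. We also count the zero function as a piece for every $i$, with $W=\emptyset$.

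Let $\varphi_i$ be the maximum of all pieces for $i$, and let $\varphi=\frac1N\sum_i\varphi_i$. Then $\varphi_i\ge0$ and $\varphi_i(0)=0$.

\paragraph{Runs.}
A point is \emph{reachable} if it lies in $x^0$ plus the span of the slopes received so far. A \emph{run} consists of at most $T$ queries. In query number $q$, an index $i_q$ and a reachable point $x$ are chosen, and any piece $\ell$ for $i_q$ with $\ell(x)\ge\varphi_{i_q}(x)-\delta$ is received. We denote its list by $A_q$.

At every site, a reachable point is a flow whose values at the roots sum to $1/p$. It has at most $2T$ non-zero coordinates of each positive depth there.

\subsection{The Stamps Record the True History}

A word is \emph{known} at a site if it is empty, or if it is a prefix of the word of the source or target of a move already received at that site. Reachable points vanish at all nodes with unknown words. The query that makes a word known \emph{creates} it.

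We show by induction that each received piece has two properties:
\begin{itemize}
\item[(a)] the words of all its sources are already known;
\item[(b)] the target word of each of its irregular moves is already known.
\end{itemize}
By (a), a query creates at most one word per site. Hence at each site some serial number occurs in no known word. We call stamps with this number \emph{fresh}.

Suppose that (a) fails at a site $\omega$ for a query at the point $x$. Write $v=v_\omega$ and $w=w_\omega$. For nodes $u=v\rho$ put
$$d_u=x^\omega_{v\rho}-x^\omega_{v^+\rho},\qquad D(u)=\sum_{v\preceq u'\preceq u}d_{u'}.$$
If $v\rho$ is not a leaf, then neither is $v^+\rho$, and their children correspond bijectively. So $d$ is a flow on the subtree of $v$, and each node has at most $2T$ children with $d\ne0$.

Since the word of $w$ is unknown, $d_w=0$ and $\langle\phi_w-\phi_{w'},x^\omega\rangle=D(w)$. A move at $v$ with any other source $\tilde w$ has inner product $D(\tilde w)$, provided that we use a fresh stamp if the move is extending. We claim that
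\begin{equation}\label{dich}
D(\tilde w)\ge D(w)+\gamma_1\ \text{ for some leaf }\tilde w\succeq v,\qquad\text{or}\qquad D(w)\le\gamma-\gamma_1.
\end{equation}

Assume that the first alternative fails. Let $v=u_0\prec\dots\prec u_r=w$ be the path to $w$, and put $R_k=\sum_{k'\ge k}d_{u_{k'}}$. Suppose that $k<r$ and $d_{u_k}>0$. Descend from $u_k$, always choosing a child with the largest value of $d$. All the values met are positive, and the first is at least $d_{u_k}/(2T)$. The leaf $\tilde w$ that we reach satisfies
$$D(\tilde w)\ge D(w)-R_{k+1}+d_{u_k}/(2T).$$
Hence $d_{u_k}\le2T(R_{k+1}+\gamma_1)$. Whatever the sign of $d_{u_k}$, it follows that
$$R_k+\gamma_1\le(2T+1)(R_{k+1}+\gamma_1)_+ .$$
Since $R_r=0$ and $r\le(K+1)L$, we get $D(w)+\gamma_1=R_0+\gamma_1\le\gamma$. This proves \eqref{dich}.

In the first case of \eqref{dich}, replace $w$ by $\tilde w$. In the second, remove $\omega$ from $W$. Leave the other moves unchanged. Some moves may become irregular, but $2L\,\ell(x)$ still grows by at least
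$$\frac{\gamma_1}{2p}-p\gamma_2=\frac{\gamma_1}{4p}>2L\delta.$$
This contradicts the choice of $\ell$ and proves (a).

If (b) fails, the coordinate of the target is zero. Replace the irregular stamp by a fresh stamp of the form $(i_q,A_q,\nu)$. This increases $2L\,\ell(x)$ by at least $\gamma_2/(2p)>2L\delta$, which is again impossible.

Finally, we show by induction on $q$ that a query $q$ whose piece has a type of level $j$ has rank at least $j$. Let $j\ge2$. A node $v_\omega$ of this piece has level $j-1$, and its last stamp names $i_q$. By (a) and (b), its word was created by an earlier query $q'$ with $i_q\in A_{q'}$, whose type has level $j-1$. By the definition of the list and by (a), $i_q$ signs the last stamp of a word of level $j-1$ that was known before $q'$. By (b), the query that created this word was addressed to $i_q$. By induction it had rank at least $j-1$, so $q$ has rank at least $j$.

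We have obtained the following statement.

\begin{lemma}\label{lem:history}
In any run, a query $q$ creates at most one word at each site. If its piece has type $t$, each word that it creates is obtained by appending a stamp $(i_q,A_q,\nu)$ to the previously known source word, which has length $t-1$. The rank of $q$ is at least $\lambda(t)$.
\end{lemma}

\subsection{An Entropy Inequality}

A method can weaken the effect of the stamps by spreading the mass over many queries that all name the same few functionals. The next inequality will show that this cannot happen at every depth.

Let $I,I',\Sigma$ be random variables with finitely many values. Write $H$ for entropy in nats, and put $\Phi(I)=H(I)+H(I,\Sigma)$. Write $\pi(I)$, $\pi(I,\Sigma)$ and so on for the probabilities of the values taken. Define
$$\psi(q')=\sum_\sigma\Pb(I'=q',\Sigma=\sigma)^2,\qquad r(q)^2=\sum_\sigma\E[\psi(I')\mid I=q,\Sigma=\sigma].$$
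Here and below, values of probability zero are omitted. We have
$$\psi(I')=\pi(I')\,\E[\pi(I',\Sigma)\mid I'],\qquad r(I)^2=\E\Big[\frac{\psi(I')\,\pi(I)}{\pi(I,\Sigma)}\,\Big|\,I\Big],$$
and $\sum_qr(q)=\E[r(I)/\pi(I)]$. Jensen's inequality, applied to these three identities, gives
\begin{gather*}
\E\ln\psi(I')\ge-\Phi(I'),\qquad 2\,\E\ln r(I)\ge\E\ln\psi(I')-H(I)+H(I,\Sigma),\\
\ln\sum_qr(q)\ge\E\ln r(I)+H(I).
\end{gather*}
Combining these inequalities, we arrive at the lemma.

\begin{lemma}\label{lem:entropy}
$\displaystyle\sum_qr(q)\ge\exp\Big(\frac{\Phi(I)-\Phi(I')}2\Big)$.
\end{lemma}

\subsection{Reachable Points Are Not Optimal}

Consider a run with at most $p_{K+1}/2$ queries of rank greater than $K$. Suppose that at its end some reachable point $x$ has $\varphi(x)\le\eta$. We will derive a contradiction with \eqref{cond}.

\paragraph{Step 1: the differences $x_v-x_{v^+}$ are small.}
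For $0\le j\le K$, let $\Delta_i^j(\omega)$ be the largest value of $(x_v^\omega-x_{v^+}^\omega)_+$ over the movable nodes $v$ of level $j$ that are open to $i$. Group the sites with $\Delta^j_i(\omega)>0$ by the type of a maximizing node and by the strip of that type. There are at most $Lp_{j+1}$ groups.

Let $\Delta'$ be the restriction of $\Delta_i^j$ to one group. Round the coordinates of $\Delta'/\|\Delta'\|$ down to multiples of $1/(2p)$. This changes the vector by at most $1/2$ in norm, so the resulting weights satisfy $\langle a,\Delta'\rangle\ge\|\Delta'\|/2$.

At each site with $a_\omega>0$, take a move at the maximizing node $v$ in which all stamps after $v$ are fresh. Its inner product with $x^\omega$ is exactly $x^\omega_v-x^\omega_{v^+}$. This piece shows that $2L\varphi_i(x)\ge\|\Delta'\|/2-2\eta$. Therefore $\|\Delta_i^j\|\le\sqrt{Lp_{j+1}}\,(4L\varphi_i(x)+4\eta)$, and
\begin{equation}\label{small}
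\frac1N\sum_{i=1}^N\|\Delta_i^j\|\le6L^{3/2}\eta\sqrt{p_{j+1}}.
\end{equation}

\paragraph{Step 2: a level at which the mass stops.}
For $1\le j\le K+1$ put
$$\mu_j(\omega)=\sum_{|u|=(j-1)L,\ G(u)\ge jL}(x_u^\omega)_+,\qquad\tau_j=\frac1{(8L^2)^j\,p}.$$
Each piece involves at most $p^2/p_{K+1}$ sites. So at least $p^2/2$ sites are involved in no query of rank greater than $K$. By Lemma \ref{lem:history}, no word of level $K+1$ is known at such a site. The nodes in the sum for $\mu_{K+1}$ are not leaves, so $\mu_{K+1}(\omega)=0$ there.

For each of these sites take the least $j\in\{0,\dots,K\}$ with $\mu_{j+1}(\omega)<\tau_{j+1}$. One value of $j$ occurs on a set $B$ of at least $p^2/(2L)$ sites. Fix this $j$ and this $B$.

Suppose that $j=0$. For $\omega\in B$ we have $x^\omega_{(L)}<\tau_1$, and therefore, for every $i$,
$$\frac1p=\sum_{c=0}^Lx^\omega_{(c)}\le(L+1)\big(\tau_1+L\Delta_i^0(\omega)\big).$$
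Hence $\Delta_i^0(\omega)\ge1/(2L^2p)$ on $B$. Now \eqref{small} gives $\eta\sqrt{p_1}\ge1/(17L^4)>L^{-4L}$, contrary to \eqref{cond}.

So $j\ge1$. On $B$ we have $\mu_j\ge\tau_j$ and $\mu_{j+1}\le\mu_j/(8L^2)$.

\paragraph{Step 3: a random path.}
Fix $\omega\in B$ and omit it from the notation for now. We choose a path $u_0\prec\dots\prec u_L$ with $|u_l|=(j-1)L+l$. The node $u_0$ is drawn from the sum defining $\mu_j$, with probability $(x_{u_0})_+/\mu_j$. Each next node is a child $u$ of the preceding one, drawn with probability proportional to $(x_u)_+$. This is possible because $x$ is a flow and $G(u_0)\ge jL$. By induction on the depth, a node $u$ is visited with probability at most $(x_u)_+/\mu_j$.

For a node $u$ of level $j$, let $\bar u$ be $u$ with its last mark replaced by $L$. Call $u$ \emph{drained} if $x_u\le2x_{\bar u}$. Since $G(\bar u)\ge(j+1)L$, the flow is conserved from $\bar u$ down to depth $jL$. So the sum of $(x_{\bar u})_+$ over the distinct nodes $\bar u$ of one depth is at most $\mu_{j+1}$. Each $\bar u$ arises from $L+1$ nodes $u$. Thus the probability that one of $u_1,\dots,u_L$ is drained is at most $2L(L+1)\mu_{j+1}/\mu_j\le1/2$.

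Condition on the event that none of them is drained. A node $u$ of level $j$ that can now be visited is visited with probability at most $2x_u/\tau_j$, and it satisfies $x_u-x_{\bar u}>x_u/2$. Raise its last mark to $L$ one unit at a time. One of the nodes $v$ on the way satisfies $x_v-x_{v^+}\ge x_u/(2L)$. This node is movable and has the same last stamp as $u$.

Now draw $\omega$ uniformly from $B$, and then draw the conditioned path at $\omega$. We have shown that, if the last stamp of a node $u$ of level $j$ names $i$, then
\begin{equation}\label{node}
\Delta_i^j(\omega)\ge\frac{\tau_j|B|}{4L}\,\Pb(\text{the site is }\omega\text{ and the path visits }u).
\end{equation}

\paragraph{Step 4: the named functionals are large.}
For $l\in[L]$, let $I_l$ be the query that created the word of $u_l$ at the chosen site. It has rank at most $K$ and type $(j-1)L+l$, and its strip contains the site. The strips of level $j$ cut the grid into cells of $(p/p_j)^2$ sites each. Let $\Sigma$ be the cell of the chosen site.

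We have $H(I_l)\le\ln T$ and $H(\Sigma\mid I_l)\le\ln p_j$. Each cell has probability at most $2L/p_j^2$. Therefore
$$2\ln\frac{p_j^2}{2L}-\ln p_j\le2H(\Sigma)-H(\Sigma\mid I_l)\le\Phi(I_l)\le2\ln T+\ln p_j.$$
So there is $l\in[L-1]$ with $\Phi(I_{l+1})-\Phi(I_l)\le\frac2{L-1}\ln(2LT/p_j)$. Apply Lemma \ref{lem:entropy} to $I=I_l$ and $I'=I_{l+1}$. Since $T\le LN$ and $(2L^2)^{1/(L-1)}<5$, we get
\begin{equation}\label{rsum}
\sum_qr(q)\ge\frac15\Big(\frac{p_j}N\Big)^{1/(L-1)}.
\end{equation}

Suppose that $\Pb(I=q,\,I'=q')>0$. Then $q'$ extended a word created by $q$, and the two words have the same level. Hence $i_q\in A_{q'}$. By Lemma \ref{lem:history}, the last stamp of every word created by $q'$ names $i_q$. There is at most one such word per site, and at most $(L+1)^{jL+1}$ nodes have this word. So \eqref{node} gives, for all sites $\omega$,
$$\Delta_{i_q}^j(\omega)\ge\kappa p\;\Pb(I'=q',\text{ the site is }\omega),\qquad\kappa=\frac1{(8L^2)^{j+1}(L+1)^{jL+1}}.$$
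By the Cauchy--Schwarz inequality in each cell, the squared norm of $\Delta^j_{i_q}$ on the strip of $q'$ is at least $\kappa^2p_j^2\,\psi(q')$.

On the event $\{I=q,\Sigma=\sigma\}$, the strip of $I'$ is the one that crosses the strip of $q$ in the cell $\sigma$. For a fixed $q$, different cells give disjoint strips. Summing over the cells, we obtain $\|\Delta^j_{i_q}\|\ge\kappa p_j\,r(q)$. Each index has at most $K<L$ queries of rank at most $K$. By \eqref{rsum},
$$\frac1N\sum_{i=1}^N\|\Delta_i^j\|\ge\frac\kappa{5L}\Big(\frac{p_j}N\Big)^{L/(L-1)}.$$
Together with \eqref{small}, this yields
$$\eta\sqrt{p_{j+1}}\ge\frac{\kappa}{30L^{5/2}}\Big(\frac{p_j}N\Big)^{L/(L-1)}.$$
For $L\ge3$ we have $30L^{5/2}<L^6$, $8L^2<L^4$ and $L+1<L^2$. Hence $30L^{5/2}/\kappa<L^{12+j(4+2L)}\le L^{4L(j+1)}$, and \eqref{cond} is violated. This contradiction proves the following result.

\begin{proposition}\label{prop:span}
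Assume \eqref{cond}. If a run contains at most $p_{K+1}/2$ queries of rank greater than $K$, then $\varphi(x)>\eta$ at every point $x$ that is reachable at its end.
\end{proposition}

\section{The Case of Arbitrary Randomized Methods}

Let $\varepsilon\ge N^{-1/2}$, and assume that
\begin{equation}\label{P}
P:=N\big(L^{18L}N\varepsilon^2\big)^{-(2^{K+1}-1)\frac L{L-K}}\ge1.
\end{equation}
This implies $L^{18L}\le N$ and $8\varepsilon<1$. Put $\eta=8\varepsilon$.

For $j=0,\dots,K$, let $p_{j+1}$ be the largest number of the form $2^z$, $z\in\mathbb Z$, that satisfies \eqref{cond}. The sequence $p_j$ decreases, because $N\eta^2\ge1$. The numbers $e_j=\ln(N/p_j)$ satisfy $e_0=0$ and
$$e_{j+1}\le\frac{2L}{L-1}\,e_j+\ln(2N\eta^2)+8(j+1)L\ln L.$$
We have $(1-1/L)^K\ge1-K/L$ and $\sum_{k=1}^{K+1}k2^{K+1-k}\le2(2^{K+1}-1)$. It follows that
$$e_{K+1}\le\frac L{L-K}(2^{K+1}-1)\ln\big(128L^{16L}N\varepsilon^2\big).$$
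Since $128\le L^{2L}$, we get $p_{K+1}\ge P\ge1$. Thus the construction of Section 4 applies.

We now place this construction in random directions, as is usual for lower bounds against randomized methods (see, e.g., \cite{WS}). Let $U$ be a matrix with $n$ rows, one column per coordinate, and independent Gaussian entries of mean $0$ and variance $1/n$. On the ball $Q=\{y\in\mathbb R^n:\|y\|\le2\}$ put
$$f_i(y)=\varphi_i(x^0+U^\top y).$$
The oracle selects the first maximizing piece $\ell$ in a fixed order and returns the subgradient $U\nabla\ell$.

Let $\mathcal N$ be the total number of pieces. A piece is described by its index, its type, and at most one weight, two nodes and one stamp per site. Hence $\ln\mathcal N\le N^C$. Also $1/\delta\le N^{CKL}$.

For a unit vector $b$ and $0<\delta<1$, the chi-square tail bound \cite[Chapter 2]{Wain} states that $\Pb\big(|\|Ub\|^2-1|>\delta\big)\le2e^{-n\delta^2/8}$. By polarization, outside an event of probability at most $8\mathcal Ne^{-n\delta^2/8}$, all pieces $\ell$ satisfy
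\begin{equation}\label{jl}
\|U\nabla\ell\|\le2,\qquad\|Ux^0\|\le2,\qquad|\langle U\nabla\ell,Ux^0\rangle-\langle\nabla\ell,x^0\rangle|\le\delta.
\end{equation}
Under \eqref{jl}, the functionals $f_i$ are $2$-Lipschitz and $\min_Qf\le f(-Ux^0)\le\delta$.

Fix a method and its random seed. Consider any sequence $\mathbf s=(\ell_1,\dots,\ell_k)$ of at most $T$ pieces. Simulate the method, answering its $q$-th query with the value and the gradient of $y\mapsto\ell_q(x^0+U^\top y)$. Let $y_{\mathbf s}\in Q$ be its next query point or its output. Put $y_{\mathbf s}=0$ if this is undefined.

Let $\Pi_{\mathbf s}$ be the orthogonal projector onto the span of the slopes in $\mathbf s$. The point $y_{\mathbf s}$ is a function of $U\Pi_{\mathbf s}$, which is independent of $U-U\Pi_{\mathbf s}$. Put $x_{\mathbf s}=x^0+\Pi_{\mathbf s}U^\top y_{\mathbf s}$. For any piece $\ell$, the difference
$$\ell(x^0+U^\top y_{\mathbf s})-\ell(x_{\mathbf s})=\langle(U-U\Pi_{\mathbf s})\nabla\ell,\,y_{\mathbf s}\rangle$$
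is, conditionally on $U\Pi_{\mathbf s}$, a centered Gaussian variable with variance at most $4/n$. Therefore, outside an event of probability at most $2(\mathcal N+1)^{T+1}e^{-n\delta^2/32}$,
\begin{equation}\label{close}
|\ell(x^0+U^\top y_{\mathbf s})-\ell(x_{\mathbf s})|\le\delta/2\qquad\text{for all }\mathbf s\text{ and }\ell.
\end{equation}

If $n\ge N^{CKL}$ with $C$ large enough, then \eqref{jl} and \eqref{close} hold together with probability at least $0.9$, for every seed. By averaging, there is one matrix $U$ that satisfies \eqref{jl} and for which \eqref{close} holds with probability at least $0.9$ over the seed.

Take such a seed, and suppose that the method makes at most $P/2$ queries of rank greater than $K$. Then it makes at most $KN+P/2\le T$ queries in all. Replace each of its points $y_{\mathbf s}$ by $x_{\mathbf s}$, where $\mathbf s$ is the sequence of pieces received before that point. By \eqref{close}, the result is a run in the sense of Section 4. Proposition \ref{prop:span} and \eqref{close} show that the output $\hat y$ satisfies
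$$f(\hat y)-\min_Qf>\eta-3\delta/2\ge\eta/2=4\varepsilon.$$
Here $M=R=2$. After rescaling, we obtain the main theorem.

\begin{theorem}\label{thm:lower}
Let $K\ge1$, $L\ge K+2$ and $\varepsilon\ge N^{-1/2}$ satisfy \eqref{P}, and let $n\ge N^{CKL}$. For every randomized method there are convex $M$-Lipschitz functionals $f_1,\dots,f_N$ on the Euclidean ball of radius $R$ in $\mathbb R^n$ with the following property. With probability at least $0.9$, either $f(\hat x)-f(x_*)>\varepsilon MR$, or the method makes more than
$$\frac N2\,\big(L^{18L}N\varepsilon^2\big)^{-(2^{K+1}-1)\frac L{L-K}}$$
queries of rank greater than $K$.
\end{theorem}

\begin{remark}
The functionals are piecewise linear and are fixed before the method starts. The oracle is exact and has no memory.
\end{remark}

\section{Comparison of the Estimates}

First fix $K$. Equality holds in \eqref{P} for
\begin{equation}\label{epsL}
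\varepsilon=L^{-9L}N^{-\frac12+(1-\frac KL)(\frac12-\alpha_K)}\ge L^{-9L}N^{-\alpha_K-1/L}.
\end{equation}
Take $L=\lceil\sqrt{\ln N/\ln\ln N}\,\rceil$. For large $N$ this $\varepsilon$ is at least $N^{-1/2}$. Theorem \ref{thm:lower} and Corollary \ref{cor:upper} then give the exact exponent.

\begin{corollary}
For each fixed $K\ge1$ and all sufficiently large $N$,
$$N^{-\alpha_K}e^{-C\sqrt{\ln N\ln\ln N}}\le\mathcal E(N,K)\le54N^{-\alpha_K}.$$
\end{corollary}

Next, allow any number of queries. By Theorem \ref{thm:lower}, on some problem a method of accuracy $\varepsilon$ makes more than $P/2$ queries of rank greater than $K$ with probability at least $0.65$. We take the same $L$ and compare this with Theorem \ref{thm:upper} for $m=\lceil54^2/(2\varepsilon^2)\rceil$.

\begin{corollary}
Fix $K\ge1$ and $a\in(\alpha_K,1/2)$, and let $\varepsilon=N^{-a}$. Among methods of accuracy $\varepsilon$, the least expected number of queries of rank greater than $K$, in the worst case over problems and dimensions, is
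$$N^{1+o(1)}\,(N\varepsilon^2)^{-(2^{K+1}-1)}.$$
Algorithm \ref{alg} attains it with a value of $m$ that does not depend on $K$.
\end{corollary}

Finally, consider the accuracy $C_0/\sqrt N$, as in \cite{TSGA}. For $K=\lceil\log_2\log_2N\rceil$ we have $54N^{-\alpha_K}\le54\sqrt{2/N}<77/\sqrt N$.

Conversely, suppose that $K$ queries per functional give accuracy $C_0/\sqrt N$ in all dimensions, where $C_0\ge1$. Then \eqref{P} must fail for $L=2K+2$. This means that
$$2^{K+2}\big(18L\ln L+2\ln C_0\big)>\ln N.$$
Solving for $K$, we obtain the last corollary.

\begin{corollary}
Fix $C_0\ge77$, and let $N$ be large. The least number $K$ of queries per functional that allows accuracy $C_0/\sqrt N$ in all dimensions satisfies
$$\log_2\log_2N-O(\ln\ln\ln N)\le K\le\lceil\log_2\log_2N\rceil.$$
\end{corollary}

Table \ref{tab} places this result next to the earlier guarantees.

\begin{table}
\centering
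\caption{Queries per functional for accuracy $O(N^{-1/2})$.}\label{tab}
\begin{tabular}{|l|c|}
\hline
Incremental subgradient method \cite{NB} & $O(N)$\\\hline
Random reshuffling \cite{KLMS,LZ} & $O(\sqrt N)$\\\hline
Sampling with replacement & $O(\ln N/\ln\ln N)$\\\hline
Algorithm \ref{alg} & $\lceil\log_2\log_2N\rceil$\\\hline
Lower bound for all methods & $(1-o(1))\log_2\log_2N$\\\hline
\end{tabular}
\end{table}

\begin{remark}
With a constant $L$ in \eqref{epsL}, the lower bound $N^{-\alpha_K-\zeta}$ holds in dimension polynomial in $N$, for any fixed $K$ and $\zeta>0$. We have not determined the optimal dependence on the dimension. We also do not know whether the factor $N^{o(1)}$ between the upper and lower bounds can be removed.
\end{remark}

\end{document}
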